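\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gW}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ima}{im}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Limits of exact reduction for\\ Generalised Riccati Difference Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferrante and Ntogramatzidis reduce a generalised Riccati difference equation of order $n$ by removing a subspace along which its solutions coincide, after at most $n$ steps, with a stationary solution. This paper establishes two limits on improving their technique. First, for each fixed $0<\eta<1/2$, it is NP-hard to tell whether the optimal costs of a given initial state, as a function of the horizon, are reproduced by an equation of order at most $n^\eta$ or by none of order less than $n-n^\eta$. This holds for rational data with $B=I$ and positive definite weights. Second, the stationarity of the reference solution is essential. After step $n$, coincidence with a stationary solution along a direction is permanent once it has lasted $n+1$ steps. For two arbitrary solutions $2n^23^n$ steps suffice, but examples with real data and $n$ odd coincide for $3^{(n-1)/2}-1$ steps and then separate. For rational data with positive semidefinite weights, deciding permanent coincidence is coNP-complete.
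\end{abstract}

\section{Introduction}
Consider the system $x_{\tau+1}=Ax_\tau+Bu_\tau$, with $x_\tau\in\real^n$, $u_\tau\in\real^m$ and a given initial state $x_0=x$. The Linear Quadratic (LQ) problem with horizon $t$ asks for the minimum $J_t$ of
\[
\sum_{\tau=0}^{t-1}\begin{bmatrix}x_\tau\\u_\tau\end{bmatrix}^\top\Pi\begin{bmatrix}x_\tau\\u_\tau\end{bmatrix}+x_t^\top Px_t,
\qquad \Pi=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\ge0,\quad P\ge0 .
\]
Write $\Sigma=(A,B,\Pi)$, $R_X=R+B^\top XB$ and $S_X=A^\top XB+S$. By \cite{RS}, $J_t=x^\top X_tx$, where $X_0=P$ and $X_t$ obeys the Generalised Riccati Difference Equation GRDE($\Sigma$)
\begin{equation}\label{grde}
X_{t+1}=\gR(X_t),\qquad \gR(X)=A^\top XA-S_XR_X^\dagger S_X^\top+Q .
\end{equation}
Here $t$ counts the steps to go, so that the equation runs forwards.

Suppose that $X_\circ=X_\circ^\top$ solves the constrained algebraic equation $X=\gR(X)$, $\ker R_X\subseteq\ker S_X$. Let $K_\circ=R_{X_\circ}^\dagger S_{X_\circ}^\top$, $A_\circ=A-BK_\circ$ and $\gU=\ker A_\circ^n$. Ferrante and Ntogramatzidis \cite[Section 5]{FN} prove that $(X_t-X_\circ)\,\gU=\{0\}$ after at most $n$ steps. From then on, in a basis adapted to $\gU$,
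\begin{equation}\label{fn}
X_t=X_\circ+\diag(0,\Psi_t),
\end{equation}
and $\Psi_t$ obeys a GRDE of order $n-\dim\gU$. Related reductions come from the theory of constant directions \cite{Ra,GK,CA}, and the algebraic equation is reduced further in \cite{NF}.

The subspace $\gU$ depends on neither $P$ nor $x$, although both belong to the problem. One might therefore hope to go on until the order is minimal for the problem at hand, as the Kalman decomposition does for a linear system. One might also replace $X_\circ$, which need not exist, by a non-stationary reference solution, and look for the directions along which the two solutions end up coinciding. The aim of this paper is to show what obstructs these two improvements.

On the first, we prove that the least order of a GRDE reproducing $(J_t)$ is NP-hard to approximate, with almost the largest possible gap: $n^\eta$ against $n-n^\eta$ (Theorem \ref{hard}). The hard instances have $B=I$, $S=0$ and $Q,R,P>0$. The result concerns reductions required to preserve the cost of the given state, rather than the whole matrix $X_t$.

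On the second, we prove that a coincidence which ever becomes permanent holds from step $n$ on. With a stationary reference it can be recognised from $n+1$ further steps, and in general from $2n^23^n$ (Theorem \ref{upper}). An exponential number is necessary: for $n$ odd, two solutions with real data can coincide along a direction for $3^{(n-1)/2}-1$ steps and then separate (Theorem \ref{three}). Likewise, for $n$ even and $Q=0$, the optimal cost can equal $1$ for $2^{n/2}-1$ consecutive horizons and then drop to $0$ (Theorem \ref{two}). For rational data, the two corresponding decision problems are coNP-complete (Theorem \ref{conp}).

We know of no earlier lower bounds for these questions, but several of our tools are borrowed. The symplectic representation of a non-singular Riccati recursion is classical \cite{Va}, and the observability of Riccati flows and of linear flows on spaces of planes is studied in \cite{GR,Ro}. The encoding of satisfiability by congruences is due to Stockmeyer and Meyer \cite{SM}. The closest precedent for Theorem \ref{hard} is its use by Blondel and Portier \cite{BP} to prove that minimal realisation is NP-hard in the max-plus algebra. The pattern of residue classes in Section \ref{sec:coin} is familiar from covering congruences, see \cite{CV}. Recent hardness results for Riccati problems \cite{SL,WW} concern matrices described succinctly by circuits, whereas ours are given entry by entry.

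\section{Solutions and their minimal order}
Our upper bounds need no sign condition, and our lower bound on the order holds against equations with indefinite weights. We therefore allow any symmetric $\Pi$, and call a sequence $(X_t)_{t\ge0}$ of symmetric matrices a \emph{solution} of GRDE($\Sigma$) if it satisfies (\ref{grde}) and
\begin{equation}\label{ker}
\ker R_{X_t}\subseteq\ker S_{X_t}\qquad\text{for all }t\ge0 .
\end{equation}
Condition (\ref{ker}) is automatic when $\Pi\ge0$ and $X_0\ge0$. The stationary solutions are those of the constrained algebraic equation. An LQ problem is called \emph{definite} if $B=I_n$, $S=0$ and $Q,R,P>0$.

The \emph{minimal order} $\ord(J)$ of a cost sequence $(J_t)$ is the least $d\ge0$ such that
\begin{equation}\label{ord}
J_{t_0+t}=c+\xi^\top\Psi_t\,\xi\qquad\text{for all }t\ge0,
\end{equation}
for some integer $t_0\ge0$, some $c\in\real$, some $\xi\in\real^d$ and some solution $(\Psi_t)$ of a GRDE of order $d$. This GRDE may have arbitrary real data and any number of inputs.

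\begin{remark}
The constant and the shift in (\ref{ord}) are there to accommodate (\ref{fn}). The reduced equation of \cite{FN}, taken with input weight $R_{X_\circ}$, inherits (\ref{ker}) because $A_\circ^\top(X-X_\circ)B=S_X-K_\circ^\top R_X$. Thus \cite{FN} gives $\ord(J)\le n-\dim\gU$.
\end{remark}

An \emph{exponential polynomial} is a finite sum $f(t)=\sum_\lambda p_\lambda(t)\lambda^t$ with polynomial coefficients $p_\lambda$ and non-zero complex \emph{bases} $\lambda$. The following facts are standard \cite[Chapter 1]{EPSW}.

\begin{lemma}\label{exp}
The polynomials $p_\lambda$ are determined by the values of $f$ at all large integers. If $f$ has at most $a$ bases, its coefficients have degree less than $b$, and it vanishes at $ab$ consecutive integers, then $f=0$.
\end{lemma}

Let $\Gamma$ be a multiplicative group of non-zero complex numbers, and let $\gT=\{a+Ls: s=0,1,\dots\}$ with integers $a\ge0$ and $L\ge1$. We denote by $\gK(\Gamma,\gT)$ the set of functions on $\gT$ of the form $f/h$, where $f$ and $h$ are exponential polynomials with bases in $\Gamma$ and $h$ has no zero in $\gT$. This set is a ring, and it contains the reciprocal of each of its nowhere vanishing elements.

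\begin{lemma}\label{rank}
Let $\gamma_1,\dots,\gamma_r>0$ be multiplicatively independent. If $g(t)=\sum_i\gamma_i^t$ belongs to $\gK(\Gamma,\gT)$, then $\Gamma$ cannot be generated by fewer than $r$ elements.
\end{lemma}
\begin{proof}
Write $gh=f$, substitute $t=a+Ls$, and regard $f,g,h$ as exponential polynomials in $s$. The bases of $f$ and $h$ still lie in $\Gamma$. Let $\bar\Gamma$ be the group of complex numbers having a positive integer power in $\Gamma$.

Suppose that $\gamma_i\notin\bar\Gamma$, so that the coset $\gamma_i^L\bar\Gamma$ differs from $\bar\Gamma$. Let $g_1$ collect the terms of $g$ with bases in this coset. The terms of $gh$ with bases in the coset add up to $g_1h$, while $f$ has no such terms. Lemma \ref{exp} gives $g_1h=0$. This is impossible, since $g_1$ is positive and $h$ has no zero.

Hence every $\gamma_i$ has a positive power in $\Gamma$. These powers generate a free abelian subgroup of rank $r$.
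\end{proof}

\section{GRDE and symplectic matrices}
In this section we show that after $n$ steps every GRDE, however singular, is governed by a symplectic matrix. Unlike the closed form in \cite[Remark 5.1]{FN}, this needs no solution of an algebraic equation. Let $\gG(X)=\{(x,Xx):x\in\real^n\}$, and equip $\real^{2n}$ with the form $\omega((x_1,\lambda_1),(x_2,\lambda_2))=x_1^\top\lambda_2-x_2^\top\lambda_1$.

\begin{lemma}\label{sympl}
For every $\Sigma$ there is a symplectic $M\in\real^{2n\times2n}$ such that $M\gG(X_t)=\gG(X_{t+1})$ for every solution of GRDE($\Sigma$) and every $t\ge n$.
\end{lemma}
\begin{proof}
We may assume that a solution exists. Let $\gL$ be the space of pairs $((x',\lambda'),(x,\lambda))$ such that, for some $u$,
\begin{equation}\label{rel}
x'=Ax+Bu,\quad \lambda=Qx+Su+A^\top\lambda',\quad 0=S^\top x+Ru+B^\top\lambda' .
\end{equation}
For a subspace $\gW$, put $\gL\gW=\{v:(v',v)\in\gL\text{ for some }v'\in\gW\}$. Any two elements of $\gL$ satisfy
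\[
x_1^\top\lambda_2-(x_1')^\top\lambda_2'=\begin{bmatrix}x_1\\u_1\end{bmatrix}^\top\Pi\begin{bmatrix}x_2\\u_2\end{bmatrix}.
\]
The right-hand side is symmetric in the two indices, so $\gL$ preserves $\omega$.

When $\lambda'=Xx'$, the last two equations of (\ref{rel}) become $\lambda=(Q+A^\top XA)x+S_Xu$ and $R_Xu=-S_X^\top x$. If $\ker R_X\subseteq\ker S_X$, they are solvable for every $x$ and give $\lambda=\gR(X)x$. Thus $\gL\gG(X_t)=\gG(X_{t+1})$, and
\[
\gL^t\{0\}\subseteq\gG(X_t)\subseteq\gL^t\real^{2n}.
\]
The chain on the left increases and the chain on the right decreases. Each is stationary as soon as two consecutive terms agree. Since $\dim\gG(X_t)=n$, the subspaces $\gS=\gL^n\{0\}$ and $\gV=\gL^n\real^{2n}$ satisfy $\gL\gS=\gS$ and $\gL\gV=\gV$. Moreover, $\omega(\gS,\gV)=0$, because $\gL^n$ preserves $\omega$ and every element of $\gS$ comes from $0$.

Consider the relation induced by $\gL$ on $\gV/\gS$. It is single-valued because $\gL\gS=\gS$, and onto because $\gL\gV=\gV$. By dimension, it is an everywhere defined automorphism of $\gV/\gS$. Lift it to an automorphism $M_0$ of $\gV$ that is the identity on $\gS$. Then $M_0$ preserves $\omega$ on $\gV$, and $M_0\gW=\gL\gW$ whenever $\gS\subseteq\gW\subseteq\gV$. This applies to $\gW=\gG(X_t)$ for $t\ge n$.

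By Witt's theorem \cite[Chapter III]{Ar}, a linear bijection between subspaces of $\real^{2n}$ that preserves $\omega$ extends to a symplectic map. Take for $M$ such an extension of $M_0$.
\end{proof}

For $t\ge n$ we now have
\[
X_t=\Lambda_t\Xi_t^{-1},\qquad\text{where}\quad\begin{bmatrix}\Xi_t\\\Lambda_t\end{bmatrix}=M^{t-n}\begin{bmatrix}I\\X_n\end{bmatrix},
\]
and $\Xi_t$ is invertible because these columns span a graph. Consequently,
\begin{equation}\label{cost}
1+x^\top X_tx=\det(\Xi_t+xx^\top\Lambda_t)\,/\det\Xi_t .
\end{equation}
Let $Y_t=\tilde\Lambda_t\tilde\Xi_t^{-1}$ be a second solution, represented in the same way. The invariance of $\omega$ gives $\Xi_t^\top(X_t-Y_t)\tilde\Xi_t=X_n-Y_n$, so that
\begin{equation}\label{coin}
(X_t-Y_t)x=0\quad\Longleftrightarrow\quad (X_n-Y_n)\adj(\tilde\Xi_t)\,x=0 .
\end{equation}
Since $M$ is symplectic, its eigenvalues can be listed as $\mu_1^{\pm1},\dots,\mu_n^{\pm1}$.

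\begin{lemma}\label{minor}
For constant matrices $C_1$ and $C_2$, every minor of $C_1M^tC_2$ of size at most $n$ is an exponential polynomial in $t$. Its coefficients have degree less than $2n^2$, and its bases are among the $3^n$ products $\mu_1^{i_1}\cdots\mu_n^{i_n}$ with $i_1,\dots,i_n\in\{-1,0,1\}$.
\end{lemma}
\begin{proof}
The entries of $M^t$ are exponential polynomials with coefficients of degree less than $2n$, which gives the degree bound. By the Cauchy--Binet formula, a minor of size $j$ is a fixed linear combination of the entries of the $t$-th power of the $j$-th compound of $M$. The eigenvalues of this compound are products of $j$ eigenvalues of $M$, taken from distinct positions in the list.
\end{proof}

\begin{theorem}\label{upper}
Let $(X_t)$ and $(Y_t)$ be solutions of GRDE($\Sigma$), and let $x,y\in\real^n$ and $c\in\real$. Each of the following identities holds for all $t\ge n$ if it holds for the stated number of consecutive values of $t\ge n$:
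\begin{enumerate}
\item $X_tx=y$, for $n+1$ values;
\item $X_tx=Y_tx$, for $2n^23^n$ values;
\item $x^\top X_tx=c$, for $2n^23^n$ values.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), let the values be $t_1,\dots,t_1+n$, and put $z=(x,y)$. The vectors $z,M^{-1}z,\dots,M^{-n}z$ lie in the $n$-dimensional space $\gG(X_{t_1})$. They are therefore dependent, and their span is invariant under $M^{-1}$ and hence under $M$. Thus $z\in M^{t-t_1}\gG(X_{t_1})=\gG(X_t)$ for every $t\ge n$.

For (2), apply Lemmas \ref{minor} and \ref{exp} to each entry of the vector on the right of (\ref{coin}). For (3), apply them to $\det(\Xi_t+xx^\top\Lambda_t)-(1+c)\det\Xi_t$ and use (\ref{cost}).
\end{proof}

\begin{remark}
Waiting longer than the $n$ steps of \cite{FN} therefore never produces a new permanent coincidence. Part (1), with $y=X_\circ x$, covers the comparison with a stationary solution.
\end{remark}

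\section{Ladder problems}
All our examples come from the next lemma. We write $|z|_G^2=z^\top Gz$.

\begin{lemma}\label{build}
Let $G>0$, let $F$ be invertible with $F^\top GF<G$, let $N$ have $n$ rows, and let $D\ge0$. Define symmetric matrices $X_t$ by
\begin{equation}\label{dist}
x^\top X_tx=\min_p\ \bigl\{\,|x-F^tNp|_G^2+p^\top Dp\,\bigr\}.
\end{equation}
\begin{enumerate}
\item $(X_t)$ solves the GRDE with $A=F^{-1}$, $B=I$, $Q=S=0$ and $R=((F^\top GF)^{-1}-G^{-1})^{-1}>0$.
\item Let $D\ge I$ and $\varepsilon=1/(2+\tr N^\top GN)$. Then $(X_t-\varepsilon G)$ is the solution associated with a definite problem. Its triple $\Sigma$ does not depend on $D$ and has $\gU=\{0\}$.
\end{enumerate}
For rational $G,F,N,D$, the data of both problems are rational and computable in polynomial time.
\end{lemma}
\begin{proof}
Since $(R^{-1}+G^{-1})^{-1}=F^\top GF$, we have
\begin{equation}\label{par}
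\min_u\ \{|u|_R^2+|w+u|_G^2\}=|Fw|_G^2 .
\end{equation}
Taking $w=Ax-F^tNp$, adding $p^\top Dp$ and minimising over $p$ gives
\[
x^\top X_{t+1}x=\min_u\ \{|u|_R^2+(Ax+u)^\top X_t(Ax+u)\},
\]
which proves (1).

It follows that $X_t-\varepsilon G$ obeys the same recursion with $|u|_R^2$ replaced by
\[
(1-\varepsilon)|u|_R^2+\varepsilon\bigl(|u|_R^2+|Ax+u|_G^2-|x|_G^2\bigr).
\]
The last bracket is non-negative by (\ref{par}). It is positive when $u=0$ and $x\ne0$, because $F^\top GF<G$. This stage cost is therefore positive definite. Completing the square in $u$ removes its cross term by a state feedback, which changes neither the recursion nor $B$. The terminal weight is also positive definite, since
\[
X_0^{-1}=G^{-1}+ND^{-1}N^\top\le(1+\tr N^\top GN)\,G^{-1}<(\varepsilon G)^{-1}.
\]
By (\ref{par}), $(1-\varepsilon)G$ is a stationary solution. Its closed-loop matrix is $(R+G)^{-1}RF^{-1}$, with $R$ as in (1), and is non-singular. Finally, all the data are obtained by a bounded number of standard matrix operations.
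\end{proof}

We now split the state into $k+1$ blocks. To block $j$ we attach an invertible matrix $F_j$, a vector $v_j\ne0$, and vectors $\ell_j$ and (for $j\le k$) $o_j$. We require $F_j$, $\ell_j$ and $o_j$ to have Euclidean norm at most $1/2$, the operator norm being meant for $F_j$. The resulting \emph{ladder} has
\[
F=\diag(F_1,\dots,F_{k+1}),\quad N=\diag(v_1,\dots,v_{k+1}),\quad D=\diag(1,\dots,1,\delta),
\]
where $\delta\in\{1,2\}$. Its matrix $G$ is symmetric and block tridiagonal, with $G_{jj}=I$ and $G_{j,j+1}=o_j\ell_{j+1}^\top$. Its initial state is $x=G^{-1}(\ell_1,0,\dots,0)$. Since $\|G-I\|\le1/2$, we have $F^\top GF\le\frac38I<G$, and Lemma \ref{build} applies.

Let $X_t^{(\delta)}$ be given by (\ref{dist}), and let $J_t^{(\delta)}=x^\top X_t^{(\delta)}x$. Let $J'_t$ be the corresponding cost for the \emph{truncated} ladder, which is built from the first $k$ blocks with $D=I_k$. Define
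\[
w_j=F_j^tv_j,\qquad\alpha_j=\ell_j^\top w_j,\qquad\beta_j=o_j^\top w_j,\qquad
\kappa_t=\alpha_{k+1}\prod_{j=1}^k\alpha_j\beta_j .
\]
Let $H_t$ be the symmetric tridiagonal $k\times k$ matrix with diagonal entries $1+|w_j|^2$ and off-diagonal entries $\beta_j\alpha_{j+1}$, and put $\sigma_t=(\beta_k\alpha_{k+1})^2(H_t^{-1})_{kk}$. The next result says that the last block affects the cost only when every factor of $\kappa_t$ is non-zero.

\begin{lemma}\label{ladder}
There is a constant $c$, independent of $t$ and $\delta$, such that
\begin{equation}\label{key}
J_t^{(\delta)}=c+J'_t-\frac{\kappa_t^2}{(\det H_t)^2\,(\delta+|w_{k+1}|^2-\sigma_t)},
\end{equation}
and the denominator is positive. The matrix $X_t^{(2)}-X_t^{(1)}$ is positive semidefinite of rank one, and it annihilates $x$ if and only if $\kappa_t=0$.
\end{lemma}
\begin{proof}
Put $N_t=F^tN$ and $b=\beta_k\alpha_{k+1}$. Then $N_t^\top Gx=\alpha_1e_1$, and
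\[
\hat H_t:=D+N_t^\top GN_t=\begin{bmatrix}H_t&be_k\\be_k^\top&\delta+|w_{k+1}|^2\end{bmatrix}>0 .
\]
Minimising in (\ref{dist}) gives $X_t^{(\delta)}=G-GN_t\hat H_t^{-1}N_t^\top G$. Hence $J_t^{(\delta)}=x^\top Gx-\alpha_1^2(\hat H_t^{-1})_{11}$. In the same way, $J'_t$ is a constant minus $\alpha_1^2(H_t^{-1})_{11}$. Block inversion yields
\[
(\hat H_t^{-1})_{11}=(H_t^{-1})_{11}+\frac{b^2\,(H_t^{-1})_{1k}^2}{\delta+|w_{k+1}|^2-\sigma_t},
\]
where the denominator is a Schur complement in $\hat H_t$ and so is positive. As $H_t$ is tridiagonal, Cramer's rule gives $(H_t^{-1})_{1k}=\pm\prod_{j<k}\beta_j\alpha_{j+1}/\det H_t$. This proves (\ref{key}).

Raising $\delta$ from $1$ to $2$ lowers $\hat H_t^{-1}$ by a positive semidefinite matrix of rank one, and $GN_t$ has full column rank. Thus $X_t^{(2)}-X_t^{(1)}\ge0$ has rank one. It annihilates $x$ exactly when $J_t^{(2)}=J_t^{(1)}$, which by (\ref{key}) means $\kappa_t=0$.
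\end{proof}

\section{The directions where two solutions coincide}\label{sec:coin}
We can now show that parts (2) and (3) of Theorem \ref{upper} are sharp up to a constant factor in the exponent.

\begin{theorem}\label{three}
Let $k\ge1$ and $n=2k+1$. There are two definite problems of order $n$, differing only by a rank-one term in $P$, and a vector $x$, such that the associated solutions satisfy
\[
X_tx=Y_tx\quad\Longleftrightarrow\quad 3^k\text{ does not divide }t+1 .
\]
\end{theorem}
\begin{proof}
Take a ladder whose first $k$ blocks have dimension two. For $j\le k$, let $2F_j$ be the rotation by $\pi/3^j$, and let $v_j$ be the unit vector at angle $\pi/3^j$. Set
\[
\ell_j=\tfrac12(-\sin\tfrac\pi3,\ \cos\tfrac\pi3),\qquad o_j=\tfrac12(-\sin\tfrac{2\pi}3,\ \cos\tfrac{2\pi}3).
\]
With $\theta_j=\pi(t+1)/3^j$, we find
\[
\alpha_j\beta_j=4^{-t-1}\sin(\theta_j-\tfrac\pi3)\sin(\theta_j-\tfrac{2\pi}3).
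\]
The last block is scalar, with $F_{k+1}=\ell_{k+1}=1/2$ and $v_{k+1}=1$, so that $\alpha_{k+1}\ne0$.

If $3^k$ divides $t+1$, every $\theta_j$ is a multiple of $\pi$, and $\kappa_t\ne0$. Otherwise $t+1=3^{j-1}s$ for some $j\le k$ and some $s$ not divisible by $3$. Then $\theta_j$ equals $\pi/3$ or $2\pi/3$ modulo $\pi$, and $\kappa_t=0$. By Lemmas \ref{build} and \ref{ladder}, the solutions $X_t^{(1)}-\varepsilon G$ and $X_t^{(2)}-\varepsilon G$ have the required properties.
\end{proof}

\begin{theorem}\label{two}
Let $k\ge1$ and $n=2k$. There is a problem of order $n$ with $B=I$, $Q=S=0$, $R>0$ and $P\ge0$ whose optimal cost is $J_t=0$ if $2^k$ divides $t+1$, and $J_t=1$ otherwise.
\end{theorem}
\begin{proof}
Use coordinates $z=(\xi_1,\zeta_1,\dots,\xi_k,\zeta_k)$, and define $G>0$ by
\begin{equation}\label{form}
|z|_G^2=(k+1)\sum_{i=1}^k\Bigl[(\xi_i-\xi_{i-1}-\zeta_i)^2+\frac{\zeta_i^2}{k+1-i}\Bigr],\qquad\xi_0=0 .
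\end{equation}
Let $F$ act on the $i$-th plane as $\rho$ times the rotation by $\pi/2^i$, where $\rho>0$ is so small that $F^\top GF<G$. Let the $i$-th column of $N$ be the unit vector at angle $\pi/2^i$ in that plane. Take $D=0$ and $x=(1,0,\dots,1,0)$.

By Lemma \ref{build}, $J_t$ is the minimum of $|z-x|_G^2$ when each $(\xi_i,\zeta_i)$ ranges over the line at angle $\pi(t+1)/2^i$. If $2^k$ divides $t+1$, all these lines are horizontal, and $z=x$ gives $J_t=0$.

Otherwise $t+1$ is an odd multiple of $2^{j-1}$ for some $j\le k$. The first $j$ constraints are then $\zeta_1=\dots=\zeta_{j-1}=0$ and $\xi_j=0$. Note that $|z-x|_G^2$ is the right-hand side of (\ref{form}) with $\xi_0=1$. Its terms with $i>j$ vanish on choosing $\xi_i=\zeta_i=0$ for $i>j$. Put $y_i=\xi_i-\xi_{i-1}-\zeta_i$. The numbers $y_1,\dots,y_j,\zeta_j$ are subject only to $y_1+\dots+y_j+\zeta_j=-1$. By the Cauchy--Schwarz inequality,
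\[
\min\Bigl\{\sum_{i\le j}y_i^2+\frac{\zeta_j^2}{k+1-j}\Bigr\}=\frac1{j+(k+1-j)}=\frac1{k+1}.
\]
Hence $J_t=1$.
\end{proof}

\section{The complexity of exact reduction}
In this section the data of the given problems are rational and written in binary. We first recall the encoding of \cite{SM}.

\begin{lemma}\label{sm}
From a 3-CNF formula one can compute in polynomial time residue classes $a_j \bmod b_j$, $j=1,\dots,k$, with $\sum_jb_j$ polynomially bounded, which cover $\mathbb Z$ if and only if the formula is unsatisfiable.
\end{lemma}
\begin{proof}
Let $\pi_i$ be the $i$-th prime, and let $t\bmod\pi_i$ represent the value of the $i$-th variable. For each variable, list the classes $2,\dots,\pi_i-1$ modulo $\pi_i$. For each clause that is not a tautology, list the one class that falsifies it, modulo the product of the primes of its variables. By the Chinese remainder theorem, the uncovered integers represent exactly the satisfying assignments.
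\end{proof}

Given these classes and an integer $r\ge1$, we build a ladder as follows. For $j\le k$, block $j$ has an orthonormal basis $e_i$ indexed by $i\in\mathbb Z/b_j\mathbb Z$, and
\[
F_je_i=\tfrac12e_{i+1},\qquad v_j=e_{-a_j},\qquad\ell_j=\frac1{2b_j}\sum_ie_i,\qquad o_j=\frac1{2b_j}\sum_{i\ne0}e_i .
\]
Then $w_j=2^{-t}e_{t-a_j}$ and $\alpha_j=2^{-t-1}/b_j$. Moreover, $\beta_j=0$ if $t\equiv a_j\pmod{b_j}$, and $\beta_j=\alpha_j$ otherwise. The last block has dimension $r$, with
\[
F_{k+1}=\diag(\pi_1^{-1},\dots,\pi_r^{-1}),\quad v_{k+1}=(1,\dots,1),\quad\ell_{k+1}=(\tfrac12,0,\dots,0).
\]
Since $\pi_1=2$, we have $\alpha_{k+1}=2^{-t-1}$. Therefore
\begin{equation}\label{gate}
\kappa_t=0\ \Longleftrightarrow\ t\text{ is covered},\qquad\qquad|w_{k+1}|^2=\sum_{i=1}^r\pi_i^{-2t}.
\end{equation}

We are now in a position to prove the main result.

\begin{theorem}\label{hard}
Fix $0<\eta<1/2$. For definite problems of order $n$ with rational data, it is NP-hard to distinguish between the following two cases:
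\begin{enumerate}
\item up to an additive constant, $(J_t)_{t\ge0}$ is the cost sequence of a definite problem with rational data and order at most $n^\eta$;
\item $\ord(J)\ge n-n^\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a formula, take the classes of Lemma \ref{sm}. Let $s=\sum_jb_j$ and $r=(s+1)^{\lceil1/\eta\rceil}$. The ladder above has order $n=s+r$, and $s+1\le n^\eta$. With $\delta=1$, Lemma \ref{build} turns it in polynomial time into a definite problem whose cost $J_t$ differs from $J_t^{(1)}$ by a constant.

Suppose that the formula is unsatisfiable. Then $\kappa_t=0$ for all $t$, and $J_t-J'_t$ is constant by (\ref{key}). The truncated ladder has order $s$. Applying Lemma \ref{build} to it gives case (1).

Suppose now that the formula is satisfiable, and let (\ref{ord}) hold with $d=\ord(J)$. The set of uncovered integers is non-empty and periodic, so it contains a progression $\gT$ of integers $t\ge t_0+d$. Let $\mu_1^{\pm1},\dots,\mu_d^{\pm1}$ be the eigenvalues of the matrix that Lemma \ref{sympl} attaches to the equation of order $d$. Let $\Gamma$ be generated by $2,\mu_1,\dots,\mu_d$, and write $\gK=\gK(\Gamma,\gT)$. By (\ref{cost}) and Lemma \ref{minor}, the restriction of $J_t^{(1)}$ to $\gT$ belongs to $\gK$. This is trivially true also when $d=0$.

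On $\gT$, all the $\alpha_j$, all the $\beta_j$ and all the entries of $H_t$ are fixed polynomials in $2^{-t}$, and $\det H_t>0$. Hence $\kappa_t$, $\det H_t$, $\sigma_t$ and $J'_t$ belong to $\gK$. By (\ref{key}) and (\ref{gate}), $c+J'_t-J_t^{(1)}$ is positive on $\gT$, where $c$ is the constant in (\ref{key}). Solving (\ref{key}) for $|w_{k+1}|^2$ gives
\[
\sum_{i=1}^r\pi_i^{-2t}=\sigma_t-1+\frac{\kappa_t^2}{(\det H_t)^2\,(c+J'_t-J_t^{(1)})}\in\gK .
\]
The numbers $\pi_i^{-2}$ are multiplicatively independent, so Lemma \ref{rank} yields $d+1\ge r$. Thus $d\ge n-s-1\ge n-n^\eta$, which is case (2).
\end{proof}

\begin{remark}
Consider any polynomial-time reduction technique that preserves the cost in the sense of (\ref{ord}). Unless $\mathrm P=\mathrm{NP}$, there are infinitely many definite problems on which it removes at most $n^\eta$ states, although all but at most $n^\eta$ could be removed. Otherwise the order of its output would separate the two cases. In particular, approximating $\ord(J)$ within a factor $n^{1-\eta}$ is NP-hard for every fixed $0<\eta<1$.
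\end{remark}

By part (1) of Theorem \ref{upper}, permanent coincidence with a given stationary solution is decided by inspecting $X_n,\dots,X_{2n}$. Our last result determines the complexity of the other two parts.

\begin{theorem}\label{conp}
For rational data with $\Pi\ge0$ and $X_0,Y_0\ge0$, the following problems are coNP-complete:
\begin{enumerate}
\item deciding whether $X_tx=Y_tx$ for all large $t$;
\item deciding, given $c$, whether $x^\top X_tx=c$ for all large $t$.
\end{enumerate}
The first remains so for definite problems, and the second for problems with $B=I$, $Q=S=0$ and $R>0$.
\end{theorem}
\begin{proof}
We begin with membership in coNP. The subspaces $\gS$, $\gV$, $\gG(X_n)$ and $\gG(Y_n)$ are projections of the solution sets of linear systems formed from $n$ copies of (\ref{rel}). Hence $X_n$, $Y_n$ and a rational choice of the map $M_0$ in Lemma \ref{sympl} are computable in polynomial time. Formulae (\ref{cost}) and (\ref{coin}) involve only the action of $M$ on $\gV$, so they can be evaluated with any rational extension of $M_0$.

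By Theorem \ref{upper}, the answer is negative exactly when, for some $t$ with $n\le t<n+2n^23^n$, the relevant one of
\[
(X_n-Y_n)\adj(\tilde\Xi_t)\,x,\qquad\det(\Xi_t+xx^\top\Lambda_t)-(1+c)\det\Xi_t
\]
is non-zero. Both expressions are homogeneous in the entries of $M^{t-n}$. After clearing denominators, their entries are therefore integers with at most exponentially many bits. A non-zero integer of this size is non-zero modulo some prime with polynomially many bits. This modulus and $t$ form a certificate, which is checked in polynomial time by modular repeated squaring and the evaluation of determinants.

The hardness of (1) follows from Lemmas \ref{build}, \ref{ladder} and \ref{sm}, together with (\ref{gate}) for $r=1$.

For the hardness of (2), take the classes of Lemma \ref{sm} and the state $z=(\xi_1,y_1,\dots,\xi_k,y_k,\xi_{k+1})$, where $\xi_j\in\real$ and $y_j=(y_{j,i})_{i\in\mathbb Z/b_j\mathbb Z}$. Define $G\ge\frac12I$ by
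\[
|z|_G^2=\xi_{k+1}^2+\sum_{j=1}^k\Bigl[\tfrac12\xi_j^2+\tfrac12|y_j|^2+y_{j,0}^2+2\Bigl(\xi_{j+1}-\sum_{i\ne0}y_{j,i}\Bigr)^2\Bigr].
\]
Let $F$ be $1/(2\tr G)$ times the permutation that fixes each $\xi_j$ and acts on each $y_j$ by $e_i\mapsto e_{i+1}$. Then $F^\top GF<G$. Let $\ima N=\{z:y_j=\xi_je_{-a_j}\text{ for all }j\}$, let $D=0$, and let $x$ be the unit vector along $\xi_1$. We apply part (1) of Lemma \ref{build}.

On $\ima F^tN$, the $j$-th bracket equals $2\xi_j^2+2\xi_{j+1}^2$ if $t\equiv a_j\pmod{b_j}$, and $\xi_j^2+2(\xi_{j+1}-\xi_j)^2$ otherwise. Minimising $|z|_G^2$ successively over $\xi_{k+1},\dots,\xi_2$ leaves $g_1\xi_1^2$, where
\[
g_{k+1}=1,\qquad g_j=\begin{cases}2&\text{if }t\equiv a_j\pmod{b_j},\\ 1+2g_{j+1}/(2+g_{j+1})&\text{otherwise.}\end{cases}
\]
In the second case, $g_j=2$ if and only if $g_{j+1}=2$. Hence $g_1=2$ exactly when $t$ is covered. Since $|x-z|_G^2=\frac12-\xi_1+|z|_G^2$, we obtain $J_t=\frac12-\frac1{4g_1}$. Thus $J_t=3/8$ for all large $t$ if and only if the formula is unsatisfiable.
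\end{proof}

\section{Concluding remarks}
The bound of $n$ steps in \cite{FN} extends to every permanent coincidence between two solutions of a GRDE. The ease of recognising such a coincidence does not extend: without a stationary reference, the number of steps needed in the worst case is $2^{\Theta(n)}$. Moreover, unless $\mathrm P=\mathrm{NP}$, no efficient refinement of the technique can always come close to the least order that reproduces the optimal costs. Two questions are left open. The first is the exact base of the exponential in part (2) of Theorem \ref{upper}, which lies between $\sqrt3$ and $3$. The second is whether Theorems \ref{three} and \ref{hard}, whose examples have $m=n$, have analogues of the same strength for a single input.

\end{document}
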